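\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exam}[Thm]{Example}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\textbf{A Short Proof of the RIP-Based Bounds of Zhao and Luo for IHT and CoSaMP}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative hard thresholding (IHT) and compressive sampling matching pursuit (CoSaMP) recover $k$-sparse signals whenever a restricted isometry constant of the sensing matrix is small enough. Zhao and Luo showed that $\delta_{3k}<(\sqrt5-1)/2\approx0.618$ is enough for IHT and obtained a threshold of about $0.5102$ on $\delta_{4k}$ for CoSaMP. We give a short, self-contained proof of both results, with the same convergence rates and noise constants. The proof rests on one observation: the error of hard thresholding is controlled by two numbers, on which a symmetric $2\times2$ matrix acts. The norm of this matrix is the golden ratio and the norm of its first row is $\sqrt2$. These constants account for every thresholding step in the two algorithms, and no auxiliary optimization problem has to be solved. A separate example shows that the bound for IHT is optimal, as Zhao and Luo conjectured.
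\end{abstract}

\section{Introduction}\label{section1}

In compressed sensing, a signal $x\in\mathbb{R}^n$ is to be reconstructed from measurements $y=Ax+\nu$, where $A$ is an $m\times n$ matrix with $m<n$ and $\nu$ is an unknown error. When the aim is to find the $k$ most significant entries of $x$, a natural model is
\begin{equation}\label{L0}
\min_z\{\|Az-y\|_2^2:\ z\text{ is $k$-sparse}\},
\end{equation}
where $k$-sparse means having at most $k$ nonzero entries. This paper concerns two standard methods for (\ref{L0}): iterative hard thresholding (IHT) \cite{BD09} and compressive sampling matching pursuit (CoSaMP) \cite{NT09}.

Some notation is needed to state them. For $J\subseteq\{1,\dots,n\}$, we write $\overline J$ for the complement of $J$, and $z_J$ for the vector that equals $z$ on $J$ and vanishes on $\overline J$. The support of $z$ is $\supp(z)$. Let $L_q(z)$ be a set of $q$ indices at which $|z_i|$ is largest, with ties broken arbitrarily. The hard thresholding operator is ${\cal H}_q(z)=z_{L_q(z)}$.

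\begin{algorithm}
\caption{IHT}
Given $A$, $y$, $k$ and a $k$-sparse $x^0$, compute for $p=0,1,\dots$
$$x^{p+1}={\cal H}_k\big(x^p+A^T(y-Ax^p)\big).$$
\end{algorithm}

\begin{algorithm}
\caption{CoSaMP}
Given $A$, $y$, $k$ and a $k$-sparse $x^0$, compute for $p=0,1,\dots$
\begin{align}
U^{p+1}&=\supp(x^p)\cup L_{2k}\big(A^T(y-Ax^p)\big),\tag{CP1}\\
z^{p+1}&=\arg\min\{\|y-Az\|_2:\supp(z)\subseteq U^{p+1}\},\tag{CP2}\\
x^{p+1}&={\cal H}_k(z^{p+1}).\tag{CP3}
\end{align}
\end{algorithm}

Guarantees for these methods are usually based on the restricted isometry property (RIP) and the constants $\delta_q$ of Cand\`es and Tao \cite{CT05}. For IHT, Foucart \cite{F11} relaxed the original condition of Blumensath and Davies \cite{BD09} to $\delta_{3k}<1/\sqrt3$. For CoSaMP, Needell and Tropp \cite{NT09} assumed $\delta_{4k}\le0.1$. The threshold was raised to $0.4782$ by Foucart and Rauhut \cite{FR13} and to $0.5$ by Song, Xia and Liu \cite{SXL13}.

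Shen and Li \cite{SL18} then found the exact factor by which ${\cal H}_k$ can increase the distance to a $k$-sparse vector, and applied it to both algorithms. This factor is the golden ratio
$$\eta=\frac{\sqrt5+1}{2},\qquad \eta^2=\eta+1.$$
Zhao and Luo \cite{ZL} derived the same factor by another route and established the thresholds $1/\eta\approx0.618$ for IHT and approximately $0.5102$ for CoSaMP. They also conjectured that the first of these is optimal.

The proof in \cite{ZL} passes through five auxiliary lemmas, in which three quadratic inequalities are solved and two functions are maximized. The shortest alternative known to us is to insert \cite[Theorem 1]{SL18} into the analysis of \cite{FR13}. That theorem is itself proved by splitting the vectors into four blocks, minimizing a quadratic function that has the unknown factor as a parameter, and solving a quadratic inequality for the factor. Step (CP1) then needs a further argument.

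Here we prove both theorems of \cite{ZL}, with all their constants, from one thresholding lemma of a few lines and the definition of $\delta_q$. The table compares the two proofs.

\begin{center}
\begin{tabular}{|c||c|c|}
\hline
Estimate & In \cite{ZL} & In this paper\\
\hline
IHT step, (CP3) & Lemmas 2.1, 2.2 & Lemma \ref{Lem-HT}\\
\hline
(CP1) & Lemma 3.3 & the same lemma\\
\hline
(CP2) & Lemmas 3.1, 3.2 & triangle inequality\\
\hline
\end{tabular}
\end{center}

Several ingredients are inherited. The comparison of discarded with retained entries, which opens the proof of Lemma \ref{Lem-HT} and gives the factor $\sqrt2$, comes from \cite{F11} and \cite[Theorem 6.18]{FR13}. Lemma \ref{Lem-RIP} is standard. The step-by-step analysis of CoSaMP goes back to \cite{NT09}, and our estimates for (CP1) and (CP2) are, up to the form of the noise term, those of \cite{FR13,SXL13,ZL}. Our contribution is to read $\eta$ off the same comparison as an eigenvalue, and to arrange the argument so that no other technical lemma is needed. We also settle the conjecture with Example \ref{EXAM}, for which we know no earlier source.

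Section \ref{section2} contains the two lemmas, the theorem for IHT and the example. Section \ref{section3} treats CoSaMP.

\section{The RIP bound for IHT}\label{section2}

We begin with the only property of hard thresholding that will be used.

\vskip 0.1in

\begin{Lem}\label{Lem-HT}
Let $z\in\mathbb{R}^n$, and let $v\in\mathbb{R}^n$ be $q$-sparse. Put $T=L_q(z)$, $V=\supp(v)$ and $r=\|(z-v)_{T\cup V}\|_2$. Then
\begin{align}
\|v_{\overline T}\|_2&\le\sqrt2\,r,\label{HT1}\\
\|v-{\cal H}_q(z)\|_2&\le\eta\,r.\label{HT2}
\end{align}
\end{Lem}

\emph{Proof.} Let $a=\|(z-v)_T\|_2$ and $b=\|(z-v)_{V\setminus T}\|_2$, so that $r^2=a^2+b^2$. Since $|V|\le q$, we have $\|z_V\|_2\le\|z_T\|_2$. Cancelling the common entries, and using $v=0$ on $T\setminus V$, gives $\|z_{V\setminus T}\|_2\le\|z_{T\setminus V}\|_2\le a$. Hence
$$\|v_{\overline T}\|_2=\|v_{V\setminus T}\|_2\le\|z_{V\setminus T}\|_2+b\le a+b\le\sqrt2\,r.$$
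So $v-{\cal H}_q(z)$ has norm at most $a+b$ on $\overline T$, and it has norm $a$ on $T$. Now
$$\begin{pmatrix}a+b\\a\end{pmatrix}=F\begin{pmatrix}a\\b\end{pmatrix},\qquad F=\begin{pmatrix}1&1\\1&0\end{pmatrix}.$$
The matrix $F$ is symmetric with eigenvalues $\eta$ and $-1/\eta$. Its spectral norm is therefore $\eta$, which proves (\ref{HT2}). \hfill$\Box$

\vskip 0.1in

\begin{Def}\cite{CT05}
The restricted isometry constant $\delta_q$ of $A$ is the least $\delta\ge0$ for which every $q$-sparse $v$ satisfies $\big|\|Av\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$.
\end{Def}

\vskip 0.1in

Since $I-A^TA$ is symmetric, $\delta_q$ is also the largest spectral norm of its principal submatrices of order at most $q$.

For the rest of the paper, $x$ is an arbitrary signal, $y=Ax+\nu$, and
$$S=L_k(x),\qquad\nu'=Ax_{\overline S}+\nu,\qquad\varepsilon=\|A^T\nu'\|_2.$$
Thus $y=Ax_S+\nu'$. We denote the gradient step by
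$$G(u)=u+A^T(y-Au).$$

\begin{Lem}\label{Lem-RIP}
If $u\in\mathbb{R}^n$ and $|J\cup\supp(u-x_S)|\le q$, then
$$\|(G(u)-x_S)_J\|_2\le\delta_q\|u-x_S\|_2+\varepsilon.$$
\end{Lem}

\emph{Proof.} We have $G(u)-x_S=(I-A^TA)(u-x_S)+A^T\nu'$, and the principal submatrix of $I-A^TA$ indexed by $J\cup\supp(u-x_S)$ has norm at most $\delta_q$. \hfill$\Box$

\vskip 0.1in

The result for IHT, \cite[Theorem 2.6]{ZL}, follows by applying one lemma after the other.

\vskip 0.1in

\begin{Thm}\label{Thm-IHT}
If $\delta_{3k}<(\sqrt5-1)/2$, then $\rho:=\eta\delta_{3k}<1$, and for all $p\ge0$ the IHT iterates satisfy
$$\|x^p-x_S\|_2\le\rho^p\|x^0-x_S\|_2+\frac{\sqrt5+1}{2(1-\rho)}\|A^T\nu'\|_2.$$
\end{Thm}

\emph{Proof.} Let $J=L_k(G(x^p))\cup S$, so that $|J\cup\supp(x^p)|\le3k$. As $x^{p+1}={\cal H}_k(G(x^p))$, inequality (\ref{HT2}) and Lemma \ref{Lem-RIP} give
\begin{align*}
\|x^{p+1}-x_S\|_2&\le\eta\|(G(x^p)-x_S)_J\|_2\\
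&\le\rho\|x^p-x_S\|_2+\eta\varepsilon.
\end{align*}
The hypothesis says that $\delta_{3k}<1/\eta$, so $\rho<1$. Iterating and summing the geometric series completes the proof. \hfill$\Box$

\vskip 0.1in

\begin{Rem}
If the two entries of $(a+b,a)$ are estimated separately, by $\sqrt2\,r$ and $r$, the factor in (\ref{HT2}) becomes $\sqrt3$, and one obtains the earlier threshold $1/\sqrt3$ of \cite{F11}. The passage from $0.5774$ to $0.618$ thus amounts to replacing the Frobenius norm of $F$ by its spectral norm.
\end{Rem}

\vskip 0.1in

The next example, which is not used in any proof, shows that the threshold cannot be raised. The idea is visible with two unit columns whose inner product is $\alpha\in(0,1)$. If $x=(1,0)^T$ and $\nu=0$, then $G$ maps $(0,\alpha)^T$ to $(1-\alpha^2,\alpha)^T$. With $k=1$, IHT therefore stays at the wrong point $(0,\alpha)^T$ when $1-\alpha^2<\alpha$, that is, when $\alpha>1/\eta$. A third column will lead IHT into this trap from $x^0=0$.

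\vskip 0.1in

\begin{Exam}\label{EXAM}[Optimality of the bound for IHT].
For every $k\ge2$ and $\delta^*>(\sqrt5-1)/2$, there are a matrix $A$ with $m<n$ and $\delta_{3k}<\delta^*$, and a $k$-sparse $x$, such that IHT with $y=Ax$ and $x^0=0$ has $\|x^p-x\|_2\ge1$ for all $p$.
\end{Exam}

\vskip 0.1in

Choose $\alpha\in(1/\eta,1)$, $\gamma\in(0,1/2]$ and a positive integer $N$ so that $\sqrt{\alpha^2+\gamma^2}$ and $3k/N$ are both less than $\min\{\delta^*,1\}$. Let $\mathbf 1\in\mathbb{R}^N$ be the vector of ones, and form the block diagonal matrix
$$M=\begin{pmatrix}1&\alpha&0\\\alpha&1&\gamma\\0&\gamma&1\end{pmatrix}\oplus I_{k-2}\oplus\Big(I_N-\frac1N\mathbf 1\mathbf 1^T\Big)$$
of order $n=k+1+N$. The first block has eigenvalues $1$ and $1\pm\sqrt{\alpha^2+\gamma^2}$. Hence $M$ is positive semidefinite of rank $n-1$, so $M=A^TA$ for some $(n-1)\times n$ matrix $A$, and
$$\delta_{3k}\le\max\{\sqrt{\alpha^2+\gamma^2},\,3k/N\}<\delta^*.$$

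Let $w$ be the row consisting of $k-2$ twos followed by $N$ zeros, and put
$$x=(1,0,\gamma^{-1},w)^T,\qquad u(s,t)=(0,s,\gamma^{-1}-t,w)^T.$$
From $G(u)=x+(M-I)(x-u)$ we compute
\begin{align*}
G(0)&=(1,\ 1+\alpha,\ \gamma^{-1},\ w)^T,\\
G(u(s,t))&=(1-\alpha s,\ \alpha+\gamma t,\ \gamma^{-1}-\gamma s,\ w)^T.
\end{align*}
The first line gives $x^1=u(1+\alpha,0)$. Suppose that $x^p=u(s,t)$ with $(s,t)$ in the rectangle $R=[\alpha,1+\alpha]\times[0,1]$. Then $(\alpha+\gamma t,\gamma s)\in R$, and entries $2,\dots,k+1$ of $G(x^p)$ are all at least $\alpha$. The first entry is strictly smaller in magnitude, since
$$-\alpha<1-\alpha-\alpha^2\le1-\alpha s\le1-\alpha^2<\alpha.$$
Thus $x^{p+1}=u(\alpha+\gamma t,\gamma s)$. By induction, every iterate has first entry $0$, whereas $x_1=1$. \hfill$\Box$

\section{The RIP bound for CoSaMP}\label{section3}

The same two lemmas prove \cite[Theorem 3.4]{ZL}. Inequality (\ref{HT1}) controls the selection step (CP1), and (\ref{HT2}) controls the pruning step (CP3).

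\vskip 0.1in

\begin{Thm}\label{Thm-CoSaMP}
Suppose that
\begin{equation}\label{COND}
\delta:=\delta_{4k}<\sqrt{\frac{2}{\sqrt{13+4\sqrt5}+3}}\approx0.5102,
\end{equation}
and set
$$\kappa=\sqrt{\frac{2+2\eta\delta^2}{1-\delta^2}},\qquad\rho=\kappa\delta,\qquad C=\kappa+\frac{\eta}{1-\delta}.$$
Then $\rho<1$, and for all $p\ge0$ the CoSaMP iterates satisfy
$$\|x^p-x_S\|_2\le\rho^p\|x^0-x_S\|_2+\frac{C}{1-\rho}\|A^T\nu'\|_2.$$
\end{Thm}

\emph{Proof.} Write $U=U^{p+1}$ and $z=z^{p+1}$. The norms of $z-x_S$ off $U$ and on $U$ are
$$\mu=\|(x_S)_{\overline U}\|_2,\qquad t=\|z-(x_S)_U\|_2.$$

\emph{Step (CP1).} Let $g=A^T(y-Ax^p)$ and $T=L_{2k}(g)$. The vector $v=x_S-x^p$ is $2k$-sparse, and $g-v=G(x^p)-x_S$. Since $U$ contains $\supp(x^p)$ and $T$, we have $\mu=\|v_{\overline U}\|_2\le\|v_{\overline T}\|_2$. As $|T\cup\supp(v)|\le4k$, inequality (\ref{HT1}) and Lemma \ref{Lem-RIP} give
\begin{equation}\label{E1}
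\mu\le\sqrt2\,(\delta\|x^p-x_S\|_2+\varepsilon).
\end{equation}

\emph{Step (CP2).} The normal equations $(A^T(y-Az))_U=0$ say that $G(z)_U=z$. As $|U\cup S|\le4k$, Lemma \ref{Lem-RIP} gives
\begin{equation}\label{E2}
t=\|(G(z)-x_S)_U\|_2\le\delta\sqrt{\mu^2+t^2}+\varepsilon.
\end{equation}

\emph{Step (CP3).} Applying (\ref{HT2}) to $z$ and the $k$-sparse vector $(x_S)_U$ yields $\|x^{p+1}-(x_S)_U\|_2\le\eta t$. Since $x^{p+1}$ vanishes off $U$,
\begin{equation}\label{E3}
\|x^{p+1}-x_S\|_2\le\sqrt{\mu^2+\eta^2t^2}.
\end{equation}

To combine these estimates, we first remove the noise from $t$. Put $\sigma=\varepsilon/(1-\delta)$ and $s=\max\{t-\sigma,0\}$, so that $|t-s|\le\sigma$. By (\ref{E2}) and the triangle inequality in $\mathbb{R}^2$,
$$t\le\delta\sqrt{\mu^2+s^2}+\delta\sigma+\varepsilon=\delta\sqrt{\mu^2+s^2}+\sigma.$$
Hence $s\le\delta\sqrt{\mu^2+s^2}$, that is, $s^2\le\delta^2\mu^2/(1-\delta^2)$. Now apply the triangle inequality to (\ref{E3}), and then use $\eta^2-1=\eta$ and (\ref{E1}):
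\begin{align*}
\|x^{p+1}-x_S\|_2&\le\sqrt{\mu^2+\eta^2s^2}+\eta\sigma\\
&\le\mu\sqrt{\frac{1+\eta\delta^2}{1-\delta^2}}+\eta\sigma\\
&\le\rho\|x^p-x_S\|_2+C\varepsilon.
\end{align*}
Finally, $\rho<1$ means $2\eta\delta^4+3\delta^2<1$, or equivalently $\delta^2<2/(\sqrt{9+8\eta}+3)$. This is (\ref{COND}), because $9+8\eta=13+4\sqrt5$. Iterating the last display proves the theorem. \hfill$\Box$

\vskip 0.1in

\begin{Rem}
The use of the factor $\eta$ in step (CP3) is due to Shen and Li \cite[Section 3.2]{SL18}, who stated their result for the geometric rate $1/2$. When their two sparsity parameters coincide, their condition is equivalent to $\rho\le1/2$ with $\rho$ as above, which gives a threshold of about $0.3122$ on $\delta_{4k}$.
\end{Rem}

\section{Conclusions}

Both guarantees of Zhao and Luo follow from one comparison of discarded and retained entries, together with the norm of a $2\times2$ matrix. The argument preserves their thresholds, rates and noise constants, and it covers arbitrary signals and arbitrary $k$-sparse starting points. By Example \ref{EXAM}, the threshold $(\sqrt5-1)/2$ on $\delta_{3k}$ is the best possible for IHT with unit stepsize. We make no such claim for CoSaMP: its three steps were estimated separately, and a joint estimate may allow a larger threshold.

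\end{document}
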